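\documentclass[letterpaper,12pt,onecolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\mb}{\mathbf}
\newcommand{\ms}{\mathsf}
\newcommand{\mc}{\mathcal}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{\huge The Gap to the Cut-Set Bound in Reverberant Acoustic Sensor Networks with Loud Interferers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the rates which a tree of wireless microphones needs to deliver $d\ge2$ Gaussian talkers to a base station with distortion $D$, in the presence of Gaussian interferers of power $P$. We assume as many microphones as sources, $d$ of them at the base station, at least $d+1$ single-microphone leaves, nondegenerate and exponentially decaying room responses, and sensor noise a constant factor below $D$. We show that the gap between the minimum sum-rate and the cut-set bound is governed by the transcendence degree $\tau$ of certain cross-ratios of the responses. The gap is bounded in $P$ and $D$ if and only if $\tau=0$, or $\tau=1$ and some cross-ratio varies with frequency. Let $\ell=1+\frac12\log\min(P,1/D)$. For $\tau\ge1$ and up to an additive constant, the gap has order $\ell^{\tau/(\tau+1)}$ for almost every instantaneous mixing, and order $\ell^{(\tau-1)/\tau}$ for almost every convolutive mixing with a fixed number of taps greater than one. The lower bounds hold for arbitrary block codes. For infinite responses with $\tau\ge2$ we prove in general only a lower bound.
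\end{abstract}

\section{Introduction}

A Wireless Acoustic Sensor Network (WASN) can place microphones next to the sources of unwanted sound. The base station can then subtract these sources from what it hears, even when they are much louder than the talkers of interest. However, the microphone signals have to travel over rate-limited links, usually in several hops, and an accurate description of a loud signal takes many bits.

Zahedi et al.\ \cite{Zahedi} considered a tree in which each node decodes its incoming messages, fuses them with its own measurement, and encodes the result. They found the rate-distortion (RD) function of one such hop for vector Gaussian sources, invertible mixing matrices, and a covariance distortion constraint, extending \cite{DW}. They left aside the correlation between messages with a common destination, and named non-square mixing and reverberation as future work. The rates needed by the network as a whole remained undetermined.

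Bounds which allow arbitrary codes are known for Gaussian sums over a cascade \cite{CSE} and for sums of independent sources over a tree \cite{YGK}. Gaussian schemes for in-network beamforming appear in \cite{EZ}. Following \cite{KM}, lattice codes have been used to convey a linear function without conveying its arguments \cite{KP,SPS}. For the difference of two positively correlated sources they are within one bit of optimal \cite{Wagner}. One might therefore expect a constant-gap formula for the whole network.

Under the assumptions of Section II, we determine exactly when the cut-set bound is achievable within a constant. We also find the order of the gap for almost all finite room responses. As an example, let four microphones each hear one interferer of power $P$ and report directly to the base station, which hears two talkers $\mb s$ together with the interferers $\mb b$:
\begin{equation}\label{example}
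y_j=b_j,\qquad \mb y_0=\mb s+\begin{pmatrix}1&0&1&1\\0&1&1&\lambda(z)\end{pmatrix}*\mb b .
\end{equation}
Put $L=\frac12\log(1/D)$. For small $D$, a Gaussian test-channel description of $y_j$ must have error variance $O(D)$. Decoding four such descriptions takes a sum-rate of at least $h(\mb y|\mb y_0)+4L-O(1)=4L+\log P-O(1)$. We will see that the minimum sum-rate is $4L+O(1)$ for $\lambda=\sqrt2$, but at least $4L+c\sqrt L-O(1)$ for $\lambda=\pi$ and large $P$. For $\lambda=\pi+\eta z^{-1}$ with $0<|\eta|<2$, it is $4L+O(1)$ again. Thus an arbitrarily faint echo makes the gap bounded.

Arithmetic effects are known from interference channels \cite{EO,Motahari}. The closest earlier result is that the least ratio $|A+\lambda A|/|A|$, over sets $A\subset\RR$ of a given size, is $\exp\Theta(\sqrt{\log|A|})$ for transcendental $\lambda$ \cite{KL,CL}. It concerns exact sums in one dimension, whereas we need finite precision, filters in place of scalars, and bounds linear in the block length. Our converse adapts the penalized entropy minimization of \cite{GGMT}, in the form used by Raghavan \cite{Raghavan} to control iterated sums. Our codes borrow model sets and their duals from \cite{Meyer} and Gaussian lattice sums from \cite{Ban}. The joint treatment of many frequencies is suggested by the theorem of Fekete and Szeg\H{o} \cite{FS}.

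In Section II, we formulate the problem. In Section III, we define the invariants of the room and study integer polynomials in them. The bounds on the RD function are stated and proved in Section IV. Section V concludes the paper.

\section{Notation and Problem Formulation}

Mutual information and differential entropy are written $I(\cdot;\cdot)$ and $h(\cdot)$, and logarithms are natural. The unit circle is $\TT$, and $\|f\|=\max_\TT|f|$. A \emph{filter} is a real, possibly two-sided, exponentially decaying impulse response. We identify it with its transfer function, which is analytic near $\TT$. A \emph{unit} is a filter without zeros on $\TT$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on the tree and the mixing filters.

The nodes form a tree rooted at the base station, node $0$, which has $d\ge2$ microphones. Node $j\ge1$ has $k_j$ microphones, and $K=\sum_{j\ge1}k_j$. The subtree $\mc T_j$, consisting of $j$ and its descendants, has $K_j$ microphones. The source $\mb x(t)=(\mb s(t),\mb b(t))$ consists of $d$ talkers and $K$ interferers. It is i.i.d.\ zero-mean Gaussian with covariance $\mathrm{diag}(\mb I_d,P\mb I_K)$, $P\ge1$. Node $j$ measures
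\begin{equation}
\mb y_j=\mb A_j*\mb x+\mb n_j ,
\end{equation}
where $\mb A_j$ is a non-square matrix of filters and the noises are independent, white and Gaussian with variance $\sigma^2\ge0$. Let $\mb y$ collect the $\mb y_j$ with $j\ge1$. We stack the $\mb A_j$, with $\mb A_0$ on top, and write
\[
\mb A=\begin{pmatrix}\mb S_0&\mb B_0\\ \mb S&\mb B\end{pmatrix},\qquad \mb W=\mb B_0\mb B^{-1},
\]
where $\mb B$ is $K\times K$. We call $\mb A$ the \emph{room}. The canceller $\mb W$ has one column per remote microphone, and $\mb y_0-\mb W*\mb y$ is free of interference. We assume:
\begin{itemize}
\item[(A1)] $\det\mb A$ and $\det\mb B$ are units.
\item[(A2)] Every $d\times d$ minor of $\mb W$ is zero or a unit.
\item[(A3)] Nodes $1,\dots,d+1$ are leaves with one microphone each, and any $d$ of their columns in $\mb W$ have a nonzero determinant.
\end{itemize}

In a code of block length $n$, node $j\ge1$ maps $\mb y_j(1),\dots,\mb y_j(n)$ and the messages of its children to a message $U_j$ with at most $e^{nR_j}$ values. The base station forms $\hat{\mb x}$ from its own block and the tuple $U_0$ of messages it receives. Given $0<D\le1$, the rates $(R_j)$ are \emph{achievable} if for all large $n$ some code satisfies
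\begin{equation}\label{dist}
\frac1n\sum_{t=1}^nE\big[(\mb x(t)-\hat{\mb x}(t))(\mb x(t)-\hat{\mb x}(t))^T\big]\preceq\mathrm{diag}(D\mb I_d,\,2P\mb I_K).
\end{equation}
This constraint asks for the talkers only, since it holds with $\hat{\mb b}=0$ if the mean squared error of $\hat{\mb s}$ is at most $D/2$. We put
\[
\delta=\sqrt D,\qquad Q=\sqrt P,\qquad L=\log(1/\delta),\qquad \ell=1+\min(L,\log Q).
\]

Throughout, $n$ is large in terms of $P$ and $D$. When no $*$ is written, a filter $f$ acts on a block by circular convolution. These operators commute, and their eigenvalues are $f(z)$ with $z^n=1$. We call such $z$ \emph{frequencies}.

\section{Arithmetic Invariants of the Room}

By (A2) and (A3), there is a matrix filter $\mb F$, whose determinant is a unit, with the following property. In $\bar{\mb W}=\mb F\mb W$, column $a\le d$ is a unit times the $a$th coordinate vector, and column $d+1$ is $(1,\dots,1)^T$. Every minor of $\bar{\mb W}$ is zero or a unit, because the first $d$ columns complete it to a $d\times d$ minor.

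Let $r_j$ be the rank of the columns of $\bar{\mb W}$ which belong to $\mc T_j$. Choose $r_j$ of them and a set $I_j$ of $r_j$ rows with a nonzero minor. Multiplying these columns by the inverse of that square block gives a $d\times r_j$ matrix $\mb G_j$, each entry of which is zero or a unit. With superscripts selecting rows, every $\mb w$ in the span of the columns of $\mc T_j$ satisfies
\begin{equation}\label{echelon}
\mb w=\mb G_j\mb w^{I_j}.
\end{equation}

\begin{definition}
The \emph{invariants} are the entries of the matrices $\mb G_j$. Let $\tau$ be the transcendence degree over $\QQ$ of the field they generate, and let $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_\tau)$ be a transcendence basis chosen among them. Put
\[
\kappa=\begin{cases}\tau+1&\text{if all invariants are constant,}\\
\tau&\text{if all are rational functions of $z$, not all constant,}\\
(\tau+1)/2&\text{otherwise.}\end{cases}
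\]
\end{definition}

The invariants are generalized cross-ratios. In (\ref{example}) they can be taken to be $0$, $1$ and $\lambda$. A nonconstant filter is transcendental over $\QQ$. Hence $\kappa\ge1$, with equality exactly when $\tau=0$, or $\tau=1$ and some invariant is nonconstant.

An integer polynomial has \emph{size} at most $m$ if its total degree is at most $m$ and the moduli of its coefficients sum to at most $e^m$. Size is subadditive under multiplication.

\begin{lemma}\label{dirichlet}
Let $\kappa>1$. For every large $t$ there is a nonzero integer polynomial $p$ of size $O(t^{1/\kappa})$ with $\|p(\boldsymbol\lambda)\|\le e^{-t}$.
\end{lemma}

\begin{IEEEproof}
Let $m=\lceil At^{1/\kappa}\rceil$ for a large constant $A$, so that $m\le t$ for large $t$. At least $\exp(cm^{\tau+1})$ polynomials $p$ have size at most $m$. To know $p(\boldsymbol\lambda)$ on $\TT$ within $e^{-t}$, it suffices to know $J$ real numbers of modulus at most $e^{Cm}$ within $e^{-Ct}$. In the first case of the definition we use the value, so $J=1$. In the second we use the coefficients of $\psi^mp(\boldsymbol\lambda)$, where $\psi$ is a common denominator without zeros on $\TT$, so $J=O(m)$. In the third, $|p(\boldsymbol\lambda)|\le e^{Cm}$ on a fixed annulus around $\TT$, so $J=O(t)$ Laurent coefficients suffice.

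In each case there are $\exp O(Jt)$ classes, which is less than $\exp(cm^{\tau+1})$ for large $A$. We subtract two polynomials of the same class.
\end{IEEEproof}

We also need these values not to be too small.

\begin{definition}
A room with $\kappa>1$ is \emph{typical} if its invariants are rational functions of $z$ and, for every integer $i\ge i_0$, there is an integer polynomial of size $O(2^{i/\kappa})$ whose value $q_i$ at $\boldsymbol\lambda$ satisfies
\begin{equation}\label{typical}
2^{i-1}\le t_i:=-\log\|q_i\|\le2^{i+2}.
\end{equation}
\end{definition}

For constant invariants, this property is closely related to the metric theory of transcendence type \cite{Nest,Mikh}. We give a direct argument which also covers filters.

\begin{lemma}\label{generic}
Fix $T\ge0$ and a tree with at least $d+1$ single-microphone leaves. For Lebesgue-almost every room $\mb A(z)=\sum_{t=0}^T\mb a_tz^{-t}$, (A1)--(A3) hold, $r_j=\min(d,K_j)$, and
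\begin{equation}\label{tau}
\tau=\sum_{j\ge1}k_j(d-K_j)^+-(d^2-1).
\end{equation}
Moreover, $\kappa=\tau+1$ if $T=0$, $\kappa=\max(\tau,1)$ if $T\ge1$, and the room is typical if $\kappa>1$.
\end{lemma}

\begin{IEEEproof}
First treat the entries of $\mb A$ as indeterminates. The invariants are rational functions of them over $\QQ$, and the columns of $\bar{\mb W}$ after the first $d+1$ are unconstrained. If $K_j\ge d$, the span of $\mc T_j$ is the whole space. Otherwise, given the spans of the children, it ranges over a Grassmannian of dimension $k_j(d-K_j)$. The $d+1$ normalized leaves account for $d^2-1$ of these parameters. So the transcendence degree is (\ref{tau}). Choose a transcendence basis $\boldsymbol\varphi$ among the invariants. Its Jacobian has a nonzero $\tau\times\tau$ minor.

Let $\Psi$ be the product of $\det\mb A$, $\det\mb B$, and the numerators and denominators of this minor and of all $d\times d$ minors of $\mb W$. Let $\Omega$ be the open set of tap vectors $a$ with $\Psi(\mb A(z))\ne0$ on $\TT$. Its complement is null. Indeed, this is clear for $T=0$ and for zeros at $z=\pm1$. In the remaining case $a\mapsto\mb A(z)$ is onto the complex matrices. The pairs $(z,a)$ with $\Psi=0$ then form a semialgebraic set of codimension at least two, whose projection is null.

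On $\Omega$, (A1)--(A3) hold. Put $\boldsymbol\lambda(z)=\boldsymbol\varphi(\mb A(z))$. Each of the countably many nonzero integer polynomials vanishes at $\boldsymbol\lambda(1)$ only for a null set of $a$. This gives (\ref{tau}) almost everywhere. If $T,\tau\ge1$, then $\lambda_1(1)\ne\lambda_1(-1)$ almost everywhere, since $\mb A(1)$ and $\mb A(-1)$ vary independently. This gives $\kappa$.

Let $\kappa>1$ and $t=2^i$. Divide a compact cube in $\Omega$ into subcubes of side comparable to $e^{-2t}$. At the center of a subcube, apply the counting of Lemma \ref{dirichlet}, whose constants are uniform on the cube, to get $p$. The divided derivatives $\partial^\alpha p/\alpha!$ are integer polynomials of size $O(t^{1/\kappa})$. Among the nonzero ones $q$ with $\|q(\boldsymbol\lambda)\|\le e^{-t}$ at the center, take one with $|\alpha|$ maximal. It is not constant, so by maximality $|\partial_kq(\boldsymbol\lambda(z^*))|>e^{-t}$ for some $k$ and $z^*\in\TT$.

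The Jacobian minor is bounded away from zero. Hence the derivative of $q(\boldsymbol\lambda(z^*))$ with respect to some entry of $\mb a_0$ has modulus at least $ce^{-t}$ at the center. All first and second derivatives of $q(\boldsymbol\lambda(z))$ in $a$ are at most $e^{o(t)}$. Therefore $\|q(\boldsymbol\lambda)\|\le2e^{-t}$ on the whole subcube, while $|q(\boldsymbol\lambda(z^*))|<e^{-4t}$ only on a fraction $O(e^{-t})$ of it. The Borel--Cantelli lemma gives (\ref{typical}) for almost every $a$ and all large $i$.
\end{IEEEproof}

Put $m_0=\lceil\ell^{1/\kappa}\rceil$. For a typical room, let
\[
\Xi(z)=\sum_{i\ge i_0,\ 2^i\le\ell}\log\frac{\|q_i\|}{|q_i(z)|}\ \ge0 .
\]

\begin{lemma}\label{flat}
In a typical room, every set of $\beta n\ge Cm_0$ frequencies contains at least $\beta n/4$ frequencies with $\Xi(z)\le Cm_0\log(2/\beta)$.
\end{lemma}

\begin{IEEEproof}
Write $q_i=f/\psi^m$, where $m$ and the degree of the polynomial $f$ are $O(2^{i/\kappa})$. If $a$ is a root of $f$ and $a'$ is a nearest point of $\TT$, then $|z-a|\ge\frac12(1+|a|)|z-a'|$ on $\TT$. Thus
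\[
\Xi(z)\le Cm_0+\sum_{a'}\log\frac2{|z-a'|},
\]
with $O(m_0)$ terms. Delete the two frequencies nearest to each $a'$. At least $\beta n/2$ remain, and the $k$th nearest to $a'$ is at distance at least $ck/n$. So each term has average at most $\log(C/\beta)$ over them, and Markov's inequality applies.
\end{IEEEproof}

Let $\mc R$ be the ring of analytic functions generated by $1/2$, $\sqrt{-1}$ and the invariants. An element has size at most $m$ if it is the value, at these generators, of an integer polynomial of size at most $m$. For frequencies $\mb z=(z_1,\dots,z_\nu)$, write $p(\mb z)=(p(z_k))_k\in\CC^\nu$, and let $\UU$ be the closed unit polydisc. We call $\mb z$ \emph{$m$-interpolating} if every $x\in\UU$ lies in $p(\mb z)+e^{-\ell}\UU$ for some $p\in\mc R$ of size at most $m$.

The next lemma contains the benefit of reverberation: a single element of $\mc R$ can serve many frequencies.

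\begin{lemma}\label{interp}
Let $\tau\ge1$, and let $\kappa=1$ or the room be typical. Put $\nu=1$ if all invariants are constant, and $\nu=m_0$ otherwise. Every set of $\beta n\ge Cm_0$ frequencies contains an $O(\mu)$-interpolating $\nu$-tuple, where $\mu=m_0\log(2/\beta)$.
\end{lemma}

\begin{IEEEproof}
If $\kappa>1$, first restrict to the frequencies given by Lemma \ref{flat}. We claim that $\mb z$ can be chosen so that, for $Y\ge\mu$,
\begin{equation}\label{lagrange}
\text{each $x\in e^Y\UU$ lies in $p(\mb z)+e^{-Y}\UU$ for some $p$ of size $O(Y)$.}
\end{equation}
For $\nu=1$, dyadic constants suffice. Otherwise take a nonconstant invariant $f$. Its real or imaginary part is a nonconstant analytic function of the angle. So $\TT$ splits into $O(1)$ arcs on which this part is monotone, and on each of them $|f(z)-f(z')|\ge c|z-z'|^C$.

One arc contains $c\beta n$ of our frequencies. Taking $\nu$ of them, evenly spaced in their order, gives $|z_k-z_{k'}|\ge c\beta|k-k'|/\nu$. Hence
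\[
\prod_{k'\ne k}|f(z_k)-f(z_{k'})|\ge e^{-O(\mu)}.
\]
The Lagrange polynomial in $f$ with values $x$ therefore has degree less than $\nu$ and coefficients at most $e^{O(Y)}$. Rounding them to $2^{-\lceil CY\rceil}\ZZ[\sqrt{-1}]$ proves (\ref{lagrange}). If $\kappa=1$, we finish by taking $Y=\mu+\ell$.

Let $\kappa>1$, and let $0\le t\le\ell$ be an integer. Since $t_{i+1}\le16t_i$, greedy division gives $t=\sum_ie_it_i+O(1)$, over $i\ge i_0$ with $2^i\le\ell$, with integers $0\le e_i\le C$. The product $u_t=\prod_iq_i^{e_i}$ has size $O(m_0)$, and $|u_t(z_k)|=e^{-t+O(\mu)}$ for all $k$ because $\Xi(z_k)=O(\mu)$. Given a residual $x\in e^{-t}\UU$, apply (\ref{lagrange}) to $x/u_t(\mb z)$ with $Y=C\mu$. This yields $p_t$ of size $O(\mu)$ with $x-(p_tu_t)(\mb z)\in e^{-t-1}\UU$. Starting from $t=0$, the sum $\sum_tp_tu_t$ is the required element. Its size is $O(\mu+\log\ell)=O(\mu)$.
\end{IEEEproof}

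\section{Rate-Distortion Function}

\begin{theorem}\label{main}
Assume (A1)--(A3). There are constants $c_0,c,C>0$ such that the following hold whenever $P\ge1\ge D>0$ and $\sigma^2\le c_0D$.
\begin{enumerate}
\item Achievable rates satisfy the cut-set bound $R_j\ge r_jL-C$.
\item If $\kappa=1$, the rates $R_j=r_jL+C$ are achievable.
\item If $\kappa>1$ and $P$ is large enough in terms of $D$ and the room, achievable rates satisfy
\[
\sum_j(R_j-r_jL)\ge cL^{1-1/\kappa}-C.
\]
\item If $\kappa>1$ and the room is typical, the rates $R_j=r_jL+C\ell^{1-1/\kappa}$ are achievable, and all achievable rates satisfy
\[
\sum_j(R_j-r_jL)\ge c\,\ell^{1-1/\kappa}-C.
\]
\end{enumerate}
\end{theorem}

Thus the gap is bounded if and only if $\kappa=1$. By Lemma \ref{generic}, parts 1, 2 and 4 give its order for almost every room with a given finite number of taps.

Both directions use one identity. On a block, the linear and circular convolutions of $\mb x$ with $\mb A$ differ by $O(P)$ in total mean square. Hence
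\begin{equation}\label{identity}
\mb F\mb y_0-\bar{\mb W}\mb y=\mb E\mb s+\boldsymbol\varepsilon,\qquad E|\boldsymbol\varepsilon|^2\le Cn\sigma^2+CP,
\end{equation}
where $\mb E=\mb F(\mb S_0-\mb W\mb S)$ is invertible on $\TT$ by (A1). Estimating $\mb s$ and estimating $\bar{\mb W}\mb y$ are therefore equivalent up to constant factors.

\subsection{Lower Bound}

We begin with some entropy calculus, cf.\ \cite{KoMa}. A \emph{conditioned vector} $\ms A=(A|V_A)$ is a square-integrable random vector in $\RR^n$ together with a conditioning variable, such that $h(\ms A):=h(A|V_A)$ is finite. In a sum of conditioned vectors, all terms are independent copies and we condition on all their conditioning variables. Put
\[
\Delta(\ms B|\ms A)=h(\ms A+\ms B)-h(\ms A)=I(B;A+B|V_A,V_B)\ge0 .
\]
Here $\ms B$ may also be a singular linear image of a conditioned vector. Data processing gives the first inequality below, and the other two follow from it:
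\begin{gather}
\Delta(\ms B|\ms A+\ms C)\le\Delta(\ms B|\ms A),\label{kv}\\
\Delta(\ms B+\ms C|\ms A)\le\Delta(\ms B|\ms A)+\Delta(\ms C|\ms A),\qquad
\Delta(\ms C|\ms A)\le\Delta(\ms B|\ms A)+\Delta(\ms C|\ms B).\label{tri}
\end{gather}
A \emph{refinement} of $\ms A$ is a conditioned vector $\ms A'=(A|V_A,V')$. We ignore shifts by functions of the conditioning variables, and conditioning variables independent of everything else. Since $I(A+B;V'|V_A,V_B)\le I(A;V'|V_A)$,
\begin{equation}\label{refine}
0\le h(\ms A+\ms B)-h(\ms A'+\ms B)\le h(\ms A)-h(\ms A').
\end{equation}
The same bounds hold if a matrix is applied to $\ms A$ and $\ms A'$ in the middle expression.

\begin{lemma}\label{growth}
Let $\gamma>0$, and suppose that $\Delta(f\ms X|\ms X)\le\gamma$ for $f\in\{1,\lambda_1,\dots,\lambda_\tau\}$. Then every integer polynomial $p$ of size at most $m\in\mathbb N$ satisfies
\[
\Delta(p(\boldsymbol\lambda)\ms X\,|\,\ms X)\le Cm\gamma .
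\]
\end{lemma}

\begin{IEEEproof}
For independent copies, $X_2-X_1$ is a function of $(X_1+X_3,X_2+X_3)$. Data processing then gives $\Delta(-\ms X|\ms X)\le2\Delta(\ms X|\ms X)$. Let $S$ be the list $(1,1,-1,\lambda_1,\dots,\lambda_\tau)$, and put
\[
\Phi(\ms A)=h\Big(\sum_{f\in S}f\ms A\Big)-h(\ms A)\ge0 .
\]
By (\ref{tri}), $\Phi(\ms X)=O(\gamma)$. Since filters commute, $\Phi(f\ms A)=\Phi(\ms A)$ for every unit $f$.

Let $\ms A'=(A|A+B,V_A,V_B)$. We have the fibring inequality
\begin{equation}\label{fibre}
\Phi(\ms A+\ms B)+\Phi(\ms A')\le\Phi(\ms A)+\Phi(\ms B).
\end{equation}
To see this, take independent copies $A_f,B_f$ and suppress the conditioning variables. The chain rule gives
\[
h\Big(\sum fA_f\Big)+h\Big(\sum fB_f\Big)\ge h\Big(\sum f(A_f+B_f)\Big)+h\Big(\sum fA_f\,\Big|\,(A_f+B_f)_f\Big).
\]
Subtracting $h(A)+h(B)=h(A+B)+h(A|A+B)$ yields (\ref{fibre}).

The functional $m\Phi-h$ is bounded below on the refinements of $\ms X$. Choose a refinement $\ms Y$ whose value is within $\eta$ of the infimum and no larger than that of $\ms X$. Then
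\[
\Phi(\ms Y)=O(\gamma),\qquad h(\ms X)-h(\ms Y)=O(m\gamma).
\]
Apply (\ref{fibre}) with $\ms A=f\ms Y$ for a unit $f$. Here $\ms A'=f\ms Y'$, where $\ms Y'$ refines $\ms Y$ and $h(\ms Y)-h(\ms Y')=h(\ms B+f\ms Y)-h(\ms B)$. By the choice of $\ms Y$,
\begin{equation}\label{step}
\Phi(\ms B+f\ms Y)-\Phi(\ms B)\le\frac1m\big(h(\ms B+f\ms Y)-h(\ms B)+\eta\big).
\end{equation}

Let $\ms B_k$ be the sum of $f\ms Y$ over all $|S|^k$ products $f$ of $k$ entries of $S$, and let $a_k=h(\ms B_k)-h(\ms Y)$. Then $a_{k+1}-a_k=\Phi(\ms B_k)$. Building $\ms B_k$ from $\ms Y$ one term at a time, (\ref{step}) telescopes to
\[
a_{k+1}-a_k\le\Phi(\ms Y)+(a_k+|S|^k\eta)/m .
\]
With $\eta=\gamma|S|^{-5m-2}$, this gives $a_k=O(m\gamma)$ for $k\le5m+2$.

Write $p(\boldsymbol\lambda)=f_1+\dots+f_r$ as a sum of $r\le4^m$ signed monomials, and let $\ms B=\ms B_{3m+2}$. For each $i$, the sum $\ms B$ contains a term $\ms Y$ and $r$ further terms $f_i\ms Y$. Adding these one at a time and using (\ref{kv}) shows that $r\Delta(f_i\ms Y|\ms B)\le a_{3m+2}$. Let $\ms B^*$ be the sum of $r$ copies $B^{(i)}$ of $\ms B$, which is part of the sum $\ms B_{5m+2}$. The vectors $B^{(i)}+f_iY$, with a common $Y$, are conditionally independent given $Y$ and add up to $B^*+p(\boldsymbol\lambda)Y$. Hence
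\[
\Delta(p(\boldsymbol\lambda)\ms Y|\ms B^*)\le\sum_i\Delta(f_i\ms Y|\ms B)\le a_{3m+2}.
\]
It follows that $h(\ms Y+p(\boldsymbol\lambda)\ms Y)\le h(\ms Y)+a_{5m+2}+a_{3m+2}$. Two applications of (\ref{refine}) replace $\ms Y$ by $\ms X$ at a cost of $O(m\gamma)$.
\end{IEEEproof}

Now take a code satisfying (\ref{dist}), and put
\[
g=\max_j(R_j-r_jL)^+,\qquad\gamma=n(g+1),\qquad h_0=n\log(Q\delta).
\]

\emph{Step 1: Independent measurements.}
By (A1), we can write $\mb b=\mb B^{-1}*\mb y'+\mb b'$ with independent Gaussian terms, where $\mb y'$ is white of variance $cP$ and $\mb b'$ has spectral density at least $(P/2)\mb I$. The process $\mb y'$ is independent of the pair $\mb c=\mb y-\mb y'$ and $\tilde{\mb s}=\mb y_0-\mb W*\mb y$. Even with the noises known, $\mb c$ shows $\mb s$ only through $\mb S*\mb s+\mb B*\mb b'$. So the conditional spectral density of $\tilde{\mb s}$ given $\mb c$ is at least $c\mb I$.

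Reveal $\mb c$, and the samples of $\mb y'$ outside the block, to all nodes. By (\ref{identity}), the base station can estimate $\mb v=\bar{\mb W}\mb y'$ with total mean squared error $O(n\delta^2)$. Fix a value of the revealed variables for which this remains true. The remote nodes now have independent measurements $\mb y_j'$. Up to a known shift, $\mb y_0$ is the block Toeplitz matrix of $\mb W$ applied to $\mb y'$, plus independent Gaussian noise of covariance at least $c\mb I$.

\emph{Step 2: The cut-set bound.}
Let $\mb v_j$ be the contribution of $\mc T_j$ to $\mb v$, and set $\mb v_0=\mb v$, $r_0=d$, $I_0=\{1,\dots,d\}$. The Toeplitz matrix belonging to $\mc T_j$ has bounded norm. It is within Frobenius distance $O(1)$ of a block circulant matrix of rank $r_jn$. Hence, given the measurements outside $\mc T_j$, the block $\mb y_0$ carries at most $r_jn\log Q+O(n)$ nats about those inside. Adding $U_j$ to these data determines $\mb v_j$ with squared error $O(n\delta^2)$. By the Gaussian bound on entropy,
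\begin{equation}\label{up}
h(\mb v_j^{I_j}|U_j)\le r_jh_0+O(n).
\end{equation}
For $j\ge1$, the covariance of $\mb v_j^{I_j}$ is at least $cP\mb I$, so
\begin{equation}\label{low}
h(\mb v_j^{I_j}|U_j)\ge r_jn\log Q-nR_j-O(n)\ge r_jh_0-O(\gamma).
\end{equation}
Comparing (\ref{up}) with the first inequality in (\ref{low}) proves part 1.

\emph{Step 3: The invariants nearly preserve a leaf.}
Consider
\[
\ms L=(y'_{d+1}|U_{d+1}),\qquad \ms L_a=(\mb v_a^a|U_a),\qquad \ms P_a=(\mb v^a|U_0),\qquad a\le d.
\]
By (\ref{low}), $\ms L$ and $\ms L_a$ have entropy at least $h_0-O(\gamma)$. The messages of the leaves $b\le d$, $b\ne a$, together with all other measurements, determine $\mb v^a$ and $U_0$. Conditioning on them gives $h(\mb v|U_0)\ge h(\ms P_a)+\sum_{b\ne a}h(\ms L_b)$. So (\ref{up}) implies $h(\ms P_a)\le h_0+O(\gamma)$. In the same way, $\ms L_a$, $\ms L$ and $\ms L_a+\ms L$ are refinements of $\ms P_a$.

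Write $\ms A\sim\ms B$ if both $\Delta(\ms A|\ms B)$ and $\Delta(\ms B|\ms A)$ are $O(\gamma)$. This relation is transitive by (\ref{tri}), and is preserved when a unit is applied to both sides. By (\ref{refine}), it does not distinguish a conditioned vector from a refinement with $O(\gamma)$ less entropy. The bounds just obtained give $\ms L_a\sim\ms L$, then $\ms P_a\sim\ms L$, and then $\ms L\sim\ms L$.

Let $\lambda\ne0$ be the entry of $\mb G_j$ in row $b$ and column $a\in I_j$, and put
\[
\ms Y=\big(\mb v_j^a\,\big|\,U_j,\mb v_j^{I_j\setminus\{a\}}\big).
\]
Conditioning on the measurements outside $\mc T_j$ shows that each $(\mb v_j^{a'}|U_j)$, $a'\in I_j$, refines $\ms P_{a'}$. Thus (\ref{low}) and the chain rule give $h(\ms Y)\ge h_0-O(\gamma)$. The same bound holds for $\lambda\ms Y$, since $\lambda$ is a unit. Now $\ms Y$ refines $\ms P_a$, and by (\ref{echelon}), $\lambda\ms Y$ refines $\ms P_b$. Hence $\ms Y\sim\ms L$ and $\lambda\ms L\sim\lambda\ms Y\sim\ms L$. So Lemma \ref{growth} applies to $\ms L$, with $O(\gamma)$ in place of $\gamma$.

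\emph{Step 4: The leaf has a gap between two scales.}
Let $\ms N_\rho$ be white Gaussian of variance $\rho^2$. Given all other measurements, $\mb y_0$ is a degraded version of $y'_{d+1}+N_c$ for a small constant $c\le1$. So $y'_{d+1}$ can be estimated from this vector and $U_{d+1}$ with squared error $O(n\delta^2)$. This gives
\[
h(\ms L+\ms N_\delta)\le\Delta(\ms L|\ms N_c)+n\log\delta+O(n),
\]
and consequently
\begin{equation}\label{gap}
h(\ms L+\ms N_1)-h(\ms L+\ms N_\delta)\ge nL-O(n).
\end{equation}
In particular $h(\ms L+\ms N_1)\ge n\log Q-O(\gamma)$. By the Gaussian bound on entropy, $\Delta(\ms N_Q|\ms L+\ms N_1)=O(\gamma)$.

\emph{Step 5: A small polynomial fills the gap.}
Let $f=p(\boldsymbol\lambda)$, where $p$ has size at most $m$ and $\|f\|\le1$. To $\ms L+\ms N_\delta$, add the terms $f\ms L$, $f\ms N_1$, $f\ms N_Q$, $\ms N_1$ in this order. By (\ref{kv}) and data processing, the four entropy increments are at most
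\begin{align*}
\Delta(f\ms L|\ms L)&=O(m\gamma),\\
\Delta(f\ms N_1|\ms N_\delta)&=\tfrac12\textstyle\sum_z\log\big(1+|f(z)|^2/\delta^2\big),\\
\Delta(\ms N_Q|\ms L+\ms N_1)&=O(\gamma),\\
\Delta(\ms N_1|\ms N_\delta+f\ms N_Q)&=\tfrac12\textstyle\sum_z\log\big(1+1/(\delta^2+Q^2|f(z)|^2)\big).
\end{align*}
By (\ref{gap}), their sum is at least $nL-O(n)$. With $x_z=-\log|f(z)|$, we obtain
\begin{equation}\label{key}
\frac1n\sum_{z^n=1}\Big[\min(L,x_z)-\min\big(L,(x_z-\log Q)^+\big)\Big]\le Cm(g+1).
\end{equation}
Every term on the left is nonnegative.

For part 3, we may assume that $L$ is large. Lemma \ref{dirichlet} gives $m=O(L^{1/\kappa})$ and $\|f\|\le\delta$. By algebraic independence $f\ne0$, so $f$ has finitely many zeros on $\TT$. For large $P$, at least half of the frequencies have $L\le x_z\le\log Q$. Then (\ref{key}) gives $g+1\ge cL^{1-1/\kappa}$.

For part 4, we may assume that $\ell$ is large. Take $f=q_i$, with $i$ maximal subject to $2^{i+3}\le\ell-1$. By (\ref{typical}) and Lemma \ref{flat}, at least a quarter of the frequencies have $c\ell\le x_z\le\ell-1$. Then (\ref{key}) gives $g+1\ge c\,\ell^{1-1/\kappa}$.

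Finally, part 1 implies $\sum_j(R_j-r_jL)\ge g-C$. This proves the lower bounds.

\subsection{Upper Bound}

Each node will forward its partial sum only up to an element of a suitable set. Let $\mc C$ list the entries of all the $\mb G_j$, with repetitions. A filter $f$ acts on the DFT coefficients at $\mb z$ by coordinatewise multiplication by $f(\mb z)$.

\begin{definition}
A set $\mc B\subset\CC^\nu$ containing $0$ is a \emph{cell of cost $w$} for $\mb z$ if:
\begin{itemize}
\item[(a)] $Q\UU$ is covered by at most $\delta^{-2\nu}e^w$ translates of $\mc B$, by vectors in $CQ\UU$;
\item[(b)] the part of the sumset $\mc B^+=\sum_{f\in\mc C}f\mc B$ lying in any translate of $\UU$ is covered by at most $e^w$ translates of $\delta\UU$.
\end{itemize}
\end{definition}

\begin{lemma}\label{cell}
If $\tau=0$, every frequency has a cell of cost $O(1)$. If $\tau\ge1$ and $\nu\le m$, every $m$-interpolating $\nu$-tuple has a cell of cost $O(m^\tau)$.
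\end{lemma}

\begin{IEEEproof}
This is proved in the appendix.
\end{IEEEproof}

Assume that $\kappa=1$ or that the room is typical, and now put $g=\ell^{1-1/\kappa}$. The DFT identifies $\RR^n$ isometrically with one complex coordinate for each frequency in the open upper half-plane, and at most two real coordinates.

If $\tau\ge1$, repeatedly remove from the former a tuple given by Lemma \ref{interp}, until $O(m_0)$ frequencies remain. The cells of these tuples have total cost
\[
O\Big(\frac n\nu\,m_0^\tau\int_0^1\log^\tau(2/\beta)\,d\beta\Big)=O(nm_0^{\kappa-1})=O(ng).
\]
If $\tau=0$, single frequencies give the same bound. In the remaining coordinates use discs or intervals of radius $\delta$, at a total cost $o(n)$.

Let $\mc B\subset\RR^n$ be the product of all these sets. A ball of radius $O(\sqrt n)$ is covered by $e^{O(n)}$ unit cubes. Therefore:
\begin{itemize}
\item[(a$'$)] a centered ball of radius $O(Q\sqrt n)$ is covered by $e^{nL+O(ng)}$ translates of $\mc B$, by vectors of norm $O(Q\sqrt n)$;
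\item[(b$'$)] the part of $\mc B^+$ in any ball of radius $O(\sqrt n)$ is covered by $e^{O(ng)}$ balls of radius $O(\delta\sqrt n)$.
\end{itemize}

With probability tending to one, $|\mb y|\le CQ\sqrt n$, $|\mb s|\le2\sqrt{dn}$ and, by (\ref{identity}), $|\mb F\mb y_0-\bar{\mb W}\mb y|\le C\sqrt n$. We describe the code on this event. A node which cannot follow the description sends a default message.

\emph{First part of the message.}
Let $\bar{\mb W}_j$ consist of the columns of node $j$. Having received the vectors $\mb t_i$ from its children, node $j$ forms
\[
\mb w_j=\bar{\mb W}_j\mb y_j+\sum_i\mb G_i\mb t_i .
\]
It uses (a$'$) to choose $\mb t_j$ with $\mb e_j:=\mb w_j^{I_j}-\mb t_j\in\mc B^{r_j}$, and sends its index. By induction from the leaves, all these vectors have norm $O(Q\sqrt n)$. The rate is $r_jL+O(g)$.

By (\ref{echelon}), $\mb w_j=\mb G_j\mb t_j+\mb G_j\mb e_j$. Summing over the tree gives
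\[
\bar{\mb W}\mb y-\sum_{j\text{ child of }0}\mb G_j\mb t_j=\sum_{j\ge1}\mb G_j\mb e_j\in(\mc B^+)^d .
\]
Using $\mb F\mb y_0$ and (b$'$), the base station thus confines $\bar{\mb W}\mb y$ to $e^{O(ng)}$ balls of radius $O(\delta\sqrt n)$.

\emph{Second part of the message.}
The integer vector $\mb u=\sum_j\lfloor\bar{\mb W}_j\mb y_j/\delta\rfloor$ is within $O(\sqrt n)$ of $\bar{\mb W}\mb y/\delta$. So the base station knows a list containing $\mb u$, of diameter $O(\sqrt n/\delta)$ and with at most $M=e^{O(ng)}$ members. Take a prime $\varpi\in[e^nM,2e^nM]$ and a uniformly random linear map $\ZZ^{dn}\to\mathbb F_\varpi$. As in \cite{KM}, each node adds the image of its own term to the values received from its children. This costs a further rate $O(g)$.

The members of the list are distinct modulo $\varpi$. Hence the base station identifies $\mb u$ except with probability $e^{-n}$, and we fix a map which does at least this well.

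The estimate $\hat{\mb s}$ is the projection of $\mb E^{-1}(\mb F\mb y_0-\delta\mb u)$ onto the ball of radius $2\sqrt{dn}$. Events of vanishing probability contribute $o(n)$ to its squared error. By (\ref{identity}),
\[
E|\mb s-\hat{\mb s}|^2\le Cn(\delta^2+\sigma^2)+o(n).
\]
We run this code with $c_0D$ in place of $D$, which changes $L$ and $\ell$ by constants. For small $c_0$ it satisfies (\ref{dist}). This completes the proof of Theorem \ref{main}.

\section{Conclusions, Discussions, and Future Work}

Under (A1)--(A3) and with weak sensor noise, we characterized the rooms in which a tree network can cancel loud interferers within a constant of the cut-set bound. For almost all finite responses we found the order of the gap, and rates which stay bounded as the interferers become louder. By (\ref{tau}), the tree enters the exponent only through subtrees with fewer than $d$ microphones. Passing from instantaneous to convolutive mixing lowers $\kappa$ by one when $\tau\ge1$, whatever the number of taps.

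The theorem also rules out an approximation of the sum-rate by formulas of the log-determinant type found in \cite{Zahedi}. Take (\ref{example}) with constant $\lambda\in[2,3]$ and $\sigma=0$. Suppose that $R^*(\lambda,P,D)$ is built from finitely many arithmetic operations, logarithms, exponentials, and optimizations over a fixed number of real variables. By Wilkie's theorem \cite{Wilkie}, every subset of $\RR$ definable in the real exponential field is a finite union of points and intervals. This applies to the set of $\lambda$ for which $R^*-4L$ is bounded. For the true sum-rate, that set consists of the algebraic numbers in $[2,3]$. So for some $\lambda$ the error of $R^*$ is unbounded.

Several questions remain open. For infinite responses whose invariants are not all rational and have $\tau\ge2$, we proved a gap of at least $cL^{(\tau-1)/(\tau+1)}-C$ for large $P$, but no matching upper bound. We did not treat networks with more microphones than sources, where the canceller is not unique. Finally, our constants depend on the room, and our codes use long blocks and exact knowledge of the responses.

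\appendix

We prove Lemma \ref{cell}. First let $\tau=0$, so that $\mc R$ lies in a non-real number field. Its ring of integers is a lattice in $\CC\times\CC^r$ under the Minkowski embedding, with the identity as first coordinate. Let $\Gamma\subset\CC$ consist of the integers whose other coordinates have modulus at most a large constant. Every point of $\CC$ is within $O(1)$ of $\Gamma$. The elements of $\sum_{f\in\mc C}f\Gamma$ have a common denominator and bounded other coordinates, so a disc of radius $O(1)$ contains $O(1)$ of them. Hence $\Gamma+\delta\UU$ is a cell of cost $O(1)$.

From now on $\tau\ge1$, $m$ is an integer, and $\epsilon=\max(\delta,1/Q)=e^{1-\ell}$.

\emph{A norm on $\mc R$.}
The ring $\mc R$ is an integral domain. Choose in $\mc R$ a basis, containing $1$, of its fraction field over $\QQ(\boldsymbol\lambda)$. Let $\mb M_p$ be the matrix of multiplication by $p$, with entries regarded as rational functions of $\tau$ variables. Let the integer polynomial $\theta$ be a common denominator for the matrices of the generators. Let $|p|_0$ be the $L^2$ norm of $\mb M_p$ on a fixed compact cube in $\RR^\tau$ where $\theta\ne0$. This is a Euclidean norm on $\mc R\otimes\RR$, and multiplication by each generator is bounded in it.

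Let $\Lambda_k$ be the additive group generated by the monomials of degree at most $k$ in the generators. For $p\in\Lambda_k$, the entries of $\theta^k\mb M_p$ are integer polynomials of degree $O(k)$. Expansion in Legendre polynomials bounds their coefficients by $e^{O(k)}|p|_0$. In particular, we can choose $N$ of order $m^\tau$ with $N\ge5\nu$ and $N\ge\mathrm{rank}\,\Lambda_{2m}$.

Choose $C_1$ such that elements of size at most $m$ have $|p|_0\le e^{C_1m}$. With $|\cdot|$ the Euclidean norm on $\CC^\nu$, put
\[
|p|_a^2=e^{-2C_1m}|p|_0^2+|p(\mb z)|^2,\qquad |p|_b^2=|p|_a^2+|p(\mb z)|^2/\epsilon^2 .
\]
For a subgroup $\Lambda\subseteq\Lambda_{2m}$, let $n_a(\Lambda)$ and $n_b(\Lambda)$ count its points with $|p|_a^2\le N$ and with $|p|_b^2\le N$. The coefficient bound gives $\log n_a(\Lambda_{2m})=O(m^{\tau+1})$.

\emph{Counting.}
In dimension at most $N$, a ball of radius $A\sqrt N$ is covered by $(4A+1)^N$ balls of radius $\sqrt N/2$. So any $|\cdot|_a$-ball of radius $A\sqrt N$ contains at most $(4A+1)^Nn_a(\Lambda)$ points of $\Lambda$. Summing over shells,
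\begin{equation}\label{theta}
\sum_{p\in\Lambda}e^{-\pi|p|_a^2}=e^{O(N)}n_a(\Lambda).
\end{equation}
The same statements hold for $|\cdot|_b$.

Divide $\CC^\nu$ into cubes of side $\epsilon$. Let $n_c(\Lambda)$ count the cubes containing some $p(\mb z)$ with $p\in\Lambda$ and $|p|_a^2\le N$. A ball of radius $\epsilon\sqrt N$ meets at most $(CN/\nu)^\nu=e^{O(N)}$ cubes. We have
\begin{equation}\label{cubes}
n_a(\Lambda)=e^{O(N)}n_b(\Lambda)\,n_c(\Lambda),\qquad n_c(\Lambda)\le e^{O(N)}\epsilon^{-2\nu}.
\end{equation}
Indeed, the points counted by $n_a$ which map to one cube lie in a $|\cdot|_b$-ball of radius $O(\sqrt N)$. Conversely, add the points counted by $n_b$ to one representative of each cube. The sums have $|p|_a\le2\sqrt N$, and each occurs at most $e^{O(N)}$ times. The bound on $n_c$ follows by comparing volumes.

By the pigeonhole principle, some $k\in[m,2m)$ has $n_a(\Lambda_{k+1})\le e^{O(N)}n_a(\Lambda_k)$. Since $\mb z$ is $m$-interpolating, $n_c(\Lambda_{k+1})\ge C^{-\nu}\epsilon^{-2\nu}$. Thus
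\begin{equation}\label{zbound}
Z:=n_b(\Lambda_{k+1})\le e^{O(N)}\epsilon^{2\nu}n_a(\Lambda_k).
\end{equation}

\emph{Thinning by an ideal.}
We use the following standard fact. Let $\mc R'$ be a finitely generated domain of characteristic zero and transcendence degree $\tau$. For every large $X$, some prime $\varpi\in[X,2X]$ admits at least $\varpi^\tau/2$ ring homomorphisms $\mc R'\to\mathbb F_\varpi$. To see this, take a geometric component of the associated variety, defined over a number field. Chebotarev's theorem provides a prime in $[X,2X]$ which splits completely in that field, and the Lang--Weil estimate \cite{LW} gives $\varpi^\tau+O(\varpi^{\tau-1/2})$ points on the reduction.

Apply this to $\mc R'=\mc R[1/\theta(\boldsymbol\lambda)]$ and $X=Ze^{C_2m}$, with $C_2$ large. Let $p\ne0$ be one of the points counted by $Z$. The determinant of $\theta^{k+1}\mb M_p$ is a nonzero integer polynomial of size $O(m)$, so it is nonzero modulo $\varpi$. It has $O(m\varpi^{\tau-1})$ zeros in $\mathbb F_\varpi^\tau$. By the Cayley--Hamilton theorem, its value at $\boldsymbol\lambda$ is a multiple of $p$ in $\mc R$. Each point of $\mathbb F_\varpi^\tau$ is the image of $\boldsymbol\lambda$ under $O(1)$ homomorphisms, because our basis spans $\mc R'$ over $\ZZ[\boldsymbol\lambda,1/\theta(\boldsymbol\lambda)]$. So only a fraction $O(m/\varpi)$ of the homomorphisms vanish at $p$. Hence some homomorphism $\chi$ vanishes at none of these points.

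Put $\Lambda^-=\Lambda_k\cap\ker\chi$ and $\Lambda^+=\Lambda_{k+1}\cap\ker\chi$. Each $f\in\mc C$ maps $\Lambda^-$ into $\Lambda^+$, with $|fp|_a\le C|p|_a$. Since $\Lambda^-$ has index at most $\varpi$ in $\Lambda_k$, we have $n_a(\Lambda^-)\ge e^{-O(N)}n_a(\Lambda_k)/\varpi$. Together with (\ref{cubes}) and (\ref{zbound}), this gives
\begin{equation}\label{thin}
n_b(\Lambda^\pm)=1,\qquad n_a(\Lambda^\pm)=e^{O(N)}\epsilon^{-2\nu},\qquad n_c(\Lambda^\pm)=e^{O(N)}\epsilon^{-2\nu}.
\end{equation}

\emph{The case $\epsilon=1/Q$.}
Let
\[
\mc A=\{Qp(\mb z):p\in\Lambda^-,\ |p|_a^2\le N\}+\delta\UU,\qquad\mc B=\mc A-\mc A .
\]
By (\ref{thin}), $\mc A$ has volume at least $e^{-O(N)}(Q\delta)^{2\nu}$, while $Q\UU+\mc A$ has volume at most $e^{O(N)}Q^{2\nu}$. A maximal family of disjoint translates of $\mc A$ by vectors in $Q\UU$ therefore gives (a).

Every point of $\mc B^+$ lies in $Qp(\mb z)+C\delta\UU$ for some $p\in\Lambda^+$ with $|p|_a=O(\sqrt N)$. The points $p$ which contribute to one translate of $\UU$ lie in a $|\cdot|_b$-ball of radius $O(\sqrt N)$. There are $e^{O(N)}$ of them, which gives (b).

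\emph{The case $\epsilon=\delta$.}
For $x\in\CC^\nu$, consider the functional $\xi_x(p)=\delta^{-1}\mathrm{Re}\sum_lx_lp(z_l)$. Let $\varrho^\pm(x)$ be the distance from its restriction to $\Lambda^\pm\otimes\RR$ to the dual lattice of $\Lambda^\pm$, in the norm dual to $|\cdot|_a$. These functions are subadditive and at most $|x|/\delta$. Since $\xi_{fx}(p)=\xi_x(fp)$, we have $\varrho^-(fx)\le C\varrho^+(x)$ for $f\in\mc C$. Let
\[
\mc B=\{x:\varrho^+(x)\le2\sqrt N\},\qquad
\Theta^\pm(\xi)=\sum_{p\in\Lambda^\pm}e^{-\pi|p|_a^2}\cos2\pi\xi(p).
\]
By Poisson summation, $\Theta^\pm$ is the density, relative to the uniform probability measure, of the Gaussian law $e^{-\pi|\xi|^2}d\xi$ reduced modulo the dual lattice. This law gives mass at least $1/2$ to the ball of radius $\sqrt N$, and $\Theta^+\le\Theta^+(0)$. So that ball has uniform measure at least $1/(2\Theta^+(0))$. A maximal subset of $Q\UU$ whose differences all have $\varrho^+>2\sqrt N$ thus has at most $2\Theta^+(0)$ points. By (\ref{theta}) and (\ref{thin}), this proves (a).

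Pairing opposite dual vectors in the Poisson sum gives
\[
\Theta^-(\xi_x)\ge\Theta^-(0)\,e^{-\pi\varrho^-(x)^2},
\]
and $\varrho^-=O(\sqrt N)$ on $\mc B^++\delta\UU$. On the other hand, for every $x_0$, (\ref{theta}) and (\ref{thin}) give
\[
\int_{\CC^\nu}e^{-\pi|x-x_0|^2}\Theta^-(\xi_x)\,dx\le\sum_{p\in\Lambda^-}e^{-\pi|p|_b^2}=e^{O(N)}.
\]
Hence $(\mc B^++\delta\UU)\cap(x_0+2\UU)$ has volume at most $e^{O(N)}/\Theta^-(0)=e^{O(N)}\delta^{2\nu}$. A maximal subset of $\mc B^+\cap(x_0+\UU)$ whose differences all lie outside $\delta\UU$ therefore has $e^{O(N)}$ points. This proves (b), and the lemma follows since $N=O(m^\tau)$.

\end{document}
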